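\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks

\newtheorem{objective}{\textbf{Objective}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A Memoryless Lyapunov Function for Observer-Based Sampled-Data Switching with Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Katz, Russo, Incremona, Colaneri and Giordano designed an observer-based switching law, with dwell time and sampled output, for switched linear-affine systems with Lipschitz nonlinearities. Under Lyapunov-Metzler inequalities and a family of time-dependent LMIs, they proved exponential stability, or ultimate boundedness when affine terms are present, and estimated the average cost. We give a short, self-contained proof of their theorem from the same matrix inequalities, with no loss in the decay rate, the sampling bound or the ultimate bound. A quadratic function with a cotangent weight on the sampling error replaces the Lyapunov-Krasovskii functional, so no integral inequality is needed. The affine term is merged with the nonlinearity, so no augmented LMI is needed and the ultimate bound is given by a formula. Our asymptotic bound on the cost error is linear in the ultimate bound. It implies the quadratic bound of the original statement when a free constant is large enough, and an example shows that some such proviso is necessary.
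\end{abstract}

\end{frontmatter}

\section{Introduction}
A well-chosen switching signal can stabilise a family of systems that are individually unstable \citep{Liberzon}. For linear modes, the Lyapunov-Metzler inequalities of \cite{GC} produce such a signal by state feedback, and \cite{Russo} gave a version for linear and affine modes that respects a dwell time and bounds a quadratic cost. When measurements arrive only at sampling instants, the error caused by holding them must also be controlled. This can be done with Lyapunov-Krasovskii functionals built on Wirtinger's inequality \citep{LF,SF}, or with Lyapunov functions that depend on a timer \citep{CTN,NTC}.

Theorem~1 of \cite{Katz} handles dwell time, sampled output and unknown Lipschitz nonlinearities together, assuming that certain Lyapunov-Metzler inequalities and linear matrix inequalities (LMIs) hold. Its proof, the only one we know, takes the first route. It uses a functional containing two integrals of opposite sign, and appeals to the exponential Wirtinger inequality both for positivity and for the sign of the jumps. The affine terms are then covered by enlarging the LMI, taking a Schur complement and letting a parameter tend to infinity.

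We prove the theorem from the same matrix inequalities without these tools. After recalling the problem (Section~\ref{sec:problem}), the observer (Section~\ref{sec:observer}) and the switching law (Section~\ref{sec:law}), we give the whole argument in Section~\ref{sec:main}. It rests on two observations. First, although the LMI was derived from a functional, it already certifies a sum of three non-negative quadratic terms with no integrals, whose positivity and behaviour at the samples are evident. Second, the affine term enters the dynamics where the nonlinearity does, so their sum can be substituted into the given LMI. Each observation costs one completion of a square, and the resulting differential inequality yields both parts of the theorem.
Section~\ref{sec:constants} checks that our ultimate bound is the best one the enlarged LMI can give. Section~\ref{sec:example} shows that an exponent in the original cost bound requires either a correction or a proviso. The origin of each ingredient is discussed in Section~\ref{sec:conclusions}.

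\textbf{Notation.} We write $[\ell]=\{1,\dots,\ell\}$ and use $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Positive definiteness is written $X\succ0$, and then $\|v\|_X^2=v^\top Xv$. The symbol $\star$ marks blocks determined by symmetry, $I$ is the $n\times n$ identity, and $\col$ stacks vectors. Time arguments are often omitted.

\section{Problem Formulation}\label{sec:problem}
The setting is that of \cite{Katz}. For $\theta\in\{0,1\}$ and $\sigma\colon[0,\infty)\to[\ell]$, the state $x\in\R^n$ and the measured output $y$ obey
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=A_\sigma x+\theta b_\sigma+f_\sigma(x), && x(0)=x_0,\\
y(t)&=D_{\sigma(t)}x(s_k), && t\in[s_k,s_{k+1}).
\end{aligned}
\end{equation}
The sampling instants satisfy $s_0=0$, $0<s_{k+1}-s_k\le h$ and $s_k\to\infty$. The switching instants $0=t_0<t_1<\cdots$ must be at least $T>0$ apart. The controller does not know $x_0$, $b_i$ or $f_i$.

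\begin{assumption}\label{ass:lip}
There are $\kappa>0$ and $\bar b\ge0$ such that, for each $i\in[\ell]$, the map $f_i$ is globally $\kappa$-Lipschitz, $f_i(0)=0$ and $\|b_i\|\le\bar b$.
\end{assumption}

Given a performance output $Cx$ and an observer state $\varphi$, the average cost and its estimate are, for $t>0$,
\begin{equation*}
J(t)=\frac1t\int_0^t\|Cx\|^2\,\mathrm ds,\qquad
\hat J(t)=\frac1t\int_0^t\|C\varphi\|^2\,\mathrm ds .
\end{equation*}

\begin{objective}\label{obj:1}
Establish exponential decay of $(x,\varphi)$ when $\theta=0$ and ultimate boundedness when $\theta=1$, with computable constants.
\end{objective}

\begin{objective}\label{obj:2}
When $\theta=0$ and $\|x_0\|\le R$, bound $|J-\hat J|$ at every time, and find $t_*(\varepsilon,R)$ from which it stays below a given $\varepsilon>0$. When $\theta=1$, bound it asymptotically.
\end{objective}

\section{Observer-based switching law analysis}

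\subsection{The observer}\label{sec:observer}
Fix gains $L_i$ and let $\varphi(0)=0$ and
\begin{equation*}
\dot\varphi=A_\sigma\varphi+L_\sigma\bigl(y-D_\sigma\varphi(s_k)\bigr),\qquad t\in[s_k,s_{k+1}).
\end{equation*}
Put $K_i=L_iD_i$, $U_i=A_i-K_i$, $e=x-\varphi$ and $\delta(t)=e(t)-e(s_k)$ on $[s_k,s_{k+1})$. We collect everything unknown in the single signal
\begin{equation*}
g=f_\sigma(x)+\theta b_\sigma .
\end{equation*}
The closed loop then reads
\begin{equation}\label{eq:loop}
\dot\varphi=A_\sigma\varphi+K_\sigma(e-\delta),\qquad
\dot e=U_\sigma e+K_\sigma\delta+g .
\end{equation}

\subsection{The switching strategy}\label{sec:law}
Given $\zeta>0$ and $X_i\succ0$, let $P_i$ solve, on $[0,T]$,
\begin{equation}\label{eq:P}
\begin{aligned}
-\dot P_i&=A_i^\top P_i+P_iA_i+C^\top C+2\zeta P_i,\\
P_i(T)&=X_i .
\end{aligned}
\end{equation}
With $F_i(s)=\ee^{(A_i+\zeta I)s}$, the solution is
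\begin{equation*}
P_i(T-s)=F_i(s)^\top X_iF_i(s)+\int_0^sF_i^\top C^\top CF_i\,\mathrm du\succ0 .
\end{equation*}
Thus $Y_i:=P_i(0)$ is the matrix $Y_{1,i}+Y_{2,i}$ of \cite{Katz}. The Lyapunov-Metzler inequalities ask that, for some $\Pi_{ij}\ge0$ ($j\ne i$) and all $i\in[\ell]$,
\begin{multline}\label{eq:LM}
A_i^\top X_i+X_iA_i+C^\top C+2\zeta X_i\\
+\sum_{j\ne i}\Pi_{ij}(Y_j-X_i)\prec0 .
\end{multline}
The initial mode is arbitrary. A mode $i$ selected at time $t_k$ is kept on $[t_k,t_{k+1})$, where
\begin{equation}\label{eq:law}
\begin{aligned}
&t_{k+1}=\inf\Bigl\{t>t_k+T:\ \min_{j\ne i}\|\varphi(t)\|_{Y_j}^2<\|\varphi(t)\|_{X_i}^2\Bigr\},\\
&\sigma(t_{k+1})\in\argmin_{j\ne i}\|\varphi(t_{k+1})\|_{Y_j}^2 .
\end{aligned}
\end{equation}
The infimum is taken along the solution in mode $i$, with $\inf\emptyset=\infty$. A bounded interval contains finitely many sampling and switching instants, and between them \eqref{eq:loop} is a globally Lipschitz ODE. Hence $\varphi$ and $e$ exist for all $t\ge0$, and are continuous and piecewise $C^1$.

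\subsection{Main result}\label{sec:main}
For $\alpha,\gamma>0$, $Q,W\succ0$ and $r\in[0,T]$, the matrix in \cite[Eq.~(16)]{Katz} can be written as
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_i(r)={}&\begin{bsmallmatrix}
-2(\zeta-\alpha)P_i(r)&P_i(r)K_i&-P_i(r)K_i&0\\[3pt]
\star&U_i^\top Q+QU_i+2\alpha Q&QK_i&Q\\[3pt]
\star&\star&-\frac{\pi^2}{4}W&0\\[3pt]
\star&\star&\star&-\gamma I
\end{bsmallmatrix}\\
&+h^2\ee^{2\alpha h}G_i^\top WG_i+\gamma\kappa^2H^\top H,
\end{aligned}
\end{equation}
where $G_i=[\,0\ \ U_i\ \ K_i\ \ I\,]$ and $H=[\,I\ \ I\ \ 0\ \ 0\,]$.

When all $\Psi_i(r)$ are negative definite, let $\mu$ be the largest number such that
\begin{equation}\label{eq:mu}
\Psi_i(r)+\diag(0,0,0,\mu I)\preceq0,\quad i\in[\ell],\ r\in[0,T].
\end{equation}
Compactness gives $\mu>0$, and the last diagonal block gives $\mu<\gamma$. Let $\lambda>0$ be the least eigenvalue among $Q$ and all the $P_i(r)$.

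\begin{theorem}\label{thm:main}
Consider \eqref{eq:loop} with the switching law \eqref{eq:law}, under Assumption~\ref{ass:lip}. Suppose that \eqref{eq:LM} holds and that $\Psi_i(r)\prec0$ for all $i\in[\ell]$ and $r\in[0,T]$. Take any $\Upsilon\ge\gamma^2/\mu-\gamma$ and set
\begin{equation*}
M=\frac{\|Q\|}{\lambda}\ge1,\qquad \overline B=\frac{\Upsilon\bar b^2}{2\alpha\lambda}.
\end{equation*}
Then, for $t\ge0$ and $t>0$ respectively,
\begin{align}
&\|\varphi(t)\|^2+\|e(t)\|^2\le M\ee^{-2\alpha t}\|x_0\|^2+\theta\overline B,\label{eq:state}\\
&|J(t)-\hat J(t)|\le2\|C^\top C\|\Bigl(M\|x_0\|^2\tfrac{1-\ee^{-2\alpha t}}{2\alpha t}+\theta\overline B\Bigr).\label{eq:cost}
\end{align}
In particular, Objectives~\ref{obj:1} and~\ref{obj:2} are met:
\begin{enumerate}
\item[I.] If $\theta=0$, the closed loop decays exponentially with rate $\alpha$, and any $t_*>M\|C^\top C\|R^2/(\alpha\varepsilon)$ serves in Objective~\ref{obj:2}.
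\item[II.] If $\theta=1$, then
\begin{align*}
&\limsup_{t\to\infty}\bigl(\|\varphi\|^2+\|e\|^2\bigr)\le\overline B,\qquad
\limsup_{t\to\infty}\|x\|^2\le2\overline B,\\
&\limsup_{t\to\infty}|J-\hat J|\le2\|C^\top C\|\,\overline B .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:statement}
This is Theorem~1 of \cite{Katz}, with $\lambda$ in place of their $\min(\mathcal C_1,\mathcal C_3)$. We do not need their Assumption~2 (observability and a common Lyapunov matrix for the $U_i$) or the irreducibility of $\Pi$. They take $\Upsilon$ sufficiently large and state the last bound as $3\|C^\top C\|\overline B^2$. That form follows from ours if $\bar b=0$, and otherwise as soon as $\Upsilon$ is large enough to make $\overline B\ge2/3$. It can fail if $\Upsilon$ is fixed independently of $\bar b$ (Example~\ref{ex:square}).
\end{remark}

\begin{pf}
For $t\in[t_k,t_{k+1})$ put $i=\sigma(t)$, $r=\min\{t-t_k,T\}$ and $P=P_i(r)$. Let $\tau\in[0,h)$ be the time since the latest sample. Define
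\begin{equation}\label{eq:V}
\begin{gathered}
V=\|\varphi\|_P^2+\|e\|_Q^2+S,\qquad S=hwc\,\|\delta\|_W^2,\\
w=\ee^{2\alpha(h-\tau)},\qquad c=\frac\pi2\cot\frac{\pi\tau}{2h},
\end{gathered}
\end{equation}
with $S=0$ when $\tau=0$. Since $0<c\le h/\tau$ and $\delta=O(\tau)$, the term $S$ is non-negative and right-continuous. So $V$ is right-continuous and $V\ge\lambda(\|\varphi\|^2+\|e\|^2)$.

No term of $V$ jumps upwards. At a sample, $S$ drops to zero. At a switch from $i$ to $j$, the first term changes from $\|\varphi\|_{X_i}^2$ to $\|\varphi\|_{Y_j}^2$, which is no larger by \eqref{eq:law} and the continuity of $\varphi$.

Now let $t$ lie outside the locally finite set of instants $s_k$, $t_k$, $t_k+T$. Then
\begin{equation}\label{eq:dP}
\varphi^\top(\dot P+A_i^\top P+PA_i)\varphi\le-2\zeta\|\varphi\|_P^2 .
\end{equation}
Before $t_k+T$ this follows from \eqref{eq:P}. Afterwards it follows from \eqref{eq:LM}, because $P=X_i$ and, by \eqref{eq:law}, $\varphi^\top(Y_j-X_i)\varphi\ge0$ for all $j\ne i$.

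Next, $\dot\delta=\dot e$, $\dot w=-2\alpha w$ and $h\dot c=-c^2-\pi^2/4$. As $1\le w\le\ee^{2\alpha h}$, we obtain
\begin{align}
\dot S+2\alpha S
&=w\Bigl(h^2\|\dot e\|_W^2-\tfrac{\pi^2}{4}\|\delta\|_W^2-\|h\dot e-c\delta\|_W^2\Bigr)\notag\\
&\le h^2\ee^{2\alpha h}\|\dot e\|_W^2-\tfrac{\pi^2}{4}\|\delta\|_W^2 .\label{eq:dS}
\end{align}

Let $\xi=\col\{\varphi,e,\delta,g\}$, so that $G_i\xi=\dot e$ and $H\xi=x$, and let $b=\theta b_i$. By \eqref{eq:loop}, \eqref{eq:dP} and \eqref{eq:dS},
\begin{align}
\dot V+2\alpha V
&\le-2(\zeta-\alpha)\|\varphi\|_P^2+2\varphi^\top PK_i(e-\delta)\notag\\
&\quad+2e^\top Q\dot e+2\alpha\|e\|_Q^2\notag\\
&\quad+h^2\ee^{2\alpha h}\|\dot e\|_W^2-\tfrac{\pi^2}{4}\|\delta\|_W^2\notag\\
&=\xi^\top\Psi_i(r)\xi+\gamma\bigl(\|g\|^2-\kappa^2\|x\|^2\bigr)\notag\\
&\le-\mu\|g\|^2+2\gamma g^\top b-\gamma\|b\|^2\notag\\
&\le(\gamma^2/\mu-\gamma)\|b\|^2\le2\alpha\lambda\theta\overline B .\label{eq:dV}
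\end{align}
The equality is the definition \eqref{eq:Psi}. The next line uses \eqref{eq:mu} and $\kappa\|x\|\ge\|f_i(x)\|=\|g-b\|$, and the last line completes the square in $g$.

Hence $\ee^{2\alpha t}(V-\lambda\theta\overline B)$ is non-increasing on $[0,\infty)$. Since $V(0)=\|x_0\|_Q^2\le\lambda M\|x_0\|^2$, this gives \eqref{eq:state}. Finally,
\begin{align*}
\bigl|\|Cx\|^2-\|C\varphi\|^2\bigr|&=|e^\top C^\top C(2\varphi+e)|\\
&\le2\|C^\top C\|\bigl(\|\varphi\|^2+\|e\|^2\bigr),
\end{align*}
so averaging \eqref{eq:state} over $[0,t]$ gives \eqref{eq:cost}. Items I and II follow from \eqref{eq:state}, \eqref{eq:cost} and $\|x\|^2\le2(\|\varphi\|^2+\|e\|^2)$. $\hfill\blacksquare$
\end{pf}

\begin{remark}
The weight $c$ can be read off from the LMI. For the derivative of $hc\|\delta\|_W^2$ to equal $h^2\|\dot e\|_W^2-\frac{\pi^2}{4}\|\delta\|_W^2$ minus a perfect square, $c$ must solve $h\dot c=-c^2-\pi^2/4$. The cotangent in \eqref{eq:V} is the only solution that is finite and non-negative for all $\tau\in(0,h)$. The factor $w$ then accounts for the decay rate.
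\end{remark}

\section{Comparison of the ultimate bounds}\label{sec:constants}
This section and the next only compare the two statements; the proof above does not use them.

For $\theta=1$, \cite{Katz} keep $\chi=f_i(x)$ and $b=b_i$ as separate variables. Their argument requires $\Upsilon>0$ to be so large that
\begin{equation*}
q_{i,r}=\xi^\top\Psi_i(r)\xi+\gamma\bigl(\|g\|^2-\|\chi\|^2\bigr)-\Upsilon\|b\|^2,
\end{equation*}
where $g=\chi+b$ and $\xi=\col\{\varphi,e,\delta,g\}$, is non-positive as a form in $(\varphi,e,\delta,\chi,b)$. The matrix of this form is their $\widetilde\Psi_i$, except that its last diagonal block, $-\Upsilon I+h^2\ee^{2\alpha h}W$, is misprinted there with the opposite sign on $W$.

\begin{proposition}\label{prop:best}
Under the hypotheses of Theorem~\ref{thm:main}, a number $\Upsilon>0$ makes all the forms $q_{i,r}$ non-positive if and only if $\Upsilon\ge\gamma^2/\mu-\gamma$.
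\end{proposition}
\begin{pf}
Use $(\xi,b)$ as coordinates, so that $\chi=g-b$ and
\begin{equation*}
q_{i,r}=\xi^\top\Psi_i(r)\xi+2\gamma g^\top b-(\gamma+\Upsilon)\|b\|^2 .
\end{equation*}
The maximum over $b$ is $\xi^\top\Psi_i(r)\xi+\frac{\gamma^2}{\gamma+\Upsilon}\|g\|^2$. By the definition of $\mu$, this is non-positive for all $\xi$, $i$ and $r$ exactly when $\gamma^2/(\gamma+\Upsilon)\le\mu$. $\hfill\blacksquare$
\end{pf}

Theorem~\ref{thm:main} therefore covers every ultimate bound that the original argument can certify, and gives the smallest one by a formula.

\section{An example}\label{sec:example}
\begin{example}\label{ex:square}
\textbf{(The exponent in the cost bound.)}
Take $n=1$, $\theta=1$ and two identical modes with
\begin{equation*}
A_i=-2,\quad C=D_i=1,\quad L_i=0,\quad f_i=0,\quad b_i=\bar b .
\end{equation*}
These modes are observable and share a Lyapunov matrix. Let $\zeta=T=X_i=\Pi_{12}=\Pi_{21}=1$. Then $P_i(r)=\frac12(1+\ee^{-2(1-r)})\in[\frac12,1]$, and \eqref{eq:LM} reads $Y_j-2<0$, which is true. Let $\alpha=\frac12$ and $Q=W=\gamma=1$. At $h=\kappa=0$,
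\begin{equation*}
\xi^\top\Psi_i(r)\xi=-P_i(r)\varphi^2-2e^2-(e-g)^2-\tfrac{\pi^2}{4}\delta^2 ,
\end{equation*}
which is negative definite uniformly in $r$. So the LMIs hold for some small $h,\kappa>0$ that do not depend on $\bar b$.

Here $\varphi\equiv0$ and $x(t)\to\bar b/2$, so $J(t)-\hat J(t)\to\bar b^2/4$. For fixed $\Upsilon$, however, $3\|C^\top C\|\overline B^2$ is a constant multiple of $\bar b^4$, and is smaller than $\bar b^2/4$ when $\bar b>0$ is small. Thus the square in \cite[Eq.~(20)]{Katz} must either be dropped or be accompanied by a choice of $\Upsilon$ that depends on $\bar b$. Theorem~\ref{thm:main} and Remark~\ref{rem:statement} prove both readings.
\end{example}

\section{Concluding Discussion}\label{sec:conclusions}
Under the matrix inequalities of \cite{Katz}, the quadratic function \eqref{eq:V} never jumps upwards and satisfies \eqref{eq:dV}. Stability, ultimate boundedness and the cost estimates all follow from these two facts, without an integral functional, Wirtinger's inequality, an augmented LMI or a Schur complement argument.

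The theorem, the observer, the switching law and the LMIs are due to \cite{Katz}, whose functional also contains the first two terms of \eqref{eq:V}. Our treatment of the first term, namely \eqref{eq:dP} and the comparison at a switch, is theirs and goes back to \cite{Russo}. What we change is the treatment of the sampling error and of the affine term.

Weighting the sampling error by the solution of a scalar Riccati equation is an idea of \cite{CTN} and \cite{NTC}, who use it to compute admissible transmission and sampling intervals for nonlinear systems. Our weight is of that kind. We let it be singular at the samples and multiply it by $w$, which makes it reproduce exactly the coefficients $\pi^2/4$ and $h^2\ee^{2\alpha h}$ in \eqref{eq:Psi}.

Those coefficients come from the Wirtinger-based functionals of \cite{LF} and their exponential version by \cite{SF}. Completing a square with a cotangent is in turn a classical way to prove inequalities of Wirtinger type \citep[Chapter~VII]{HLP}. Indeed, multiplying \eqref{eq:dS} by $\ee^{2\alpha t}$ and integrating from $s_k$ recovers the inequality on which the original proof relies. The present proof derives the pointwise estimate in two lines and uses it directly, so it needs neither that inequality nor the functional built on it.

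\end{document}
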